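\documentclass[preprint,1p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Exact Detection Boundaries and Bootstrap for Small Change-Sets in $\rho$-Mixing Hilbert Space Valued Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hilbert space valued random field is observed on $\{1,\ldots,n\}^d$, and its mean may change on an unknown rectangle with sides $n^{\beta_1},\ldots,n^{\beta_d}$, $0<\beta_j<1$. The noise is stationary, has moments of all orders, and is $\rho$-mixing at rate $r^{-a}$ for index sets interlaced in one coordinate. The minimax detection boundary is determined, including its constant. With $h=\sum_j(1-\beta_j)$ and $R=a\max_j\beta_j$, the critical squared signal-to-noise ratio is $2\sum_{k\ge0}(h-2kR)_+\log n$. This is the Gaussian value if and only if $h\le2R$, and there is a phase transition at every multiple of $2R$. The boundary is also found when the level is required under the rate $a$ and the power under a faster rate, and one test attains all these boundaries. Finally, the multiscale scan test is calibrated by the dependent wild bootstrap, with moving average multipliers and a polynomial bandwidth below the smallest side. It has asymptotically exact level and optimal power if $h<2R$. If $h>2R$, there is a stationary field for which its type I error tends to one along a subsequence.
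\end{abstract}

\begin{keyword}
change-point detection \sep dependent wild bootstrap \sep minimax testing \sep random fields \sep maximal correlation
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Small change-sets in random fields}

Suppose that
\begin{equation}\label{eq:model}
X_i=\mu+\delta\,\one_C(i)+\xi_i,\qquad i\in D_n=\{1,\ldots,n\}^d,
\end{equation}
where $\xi$ is a centered stationary field in a Hilbert space $H$. The vectors $\mu,\delta$, the rectangle $C$ and the law of $\xi$ are unknown, and the hypothesis is $\delta=0$. Bucchia and Wendler \cite{BW} treated this epidemic change problem for $\rho$-mixing noise. They proved a functional central limit theorem, derived a CUSUM test from it, and calibrated the test by a dependent wild bootstrap. A change moves their statistic by at most $\|\delta\||C|n^{-d/2}$, so small sets are hard to see. Their simulations show this loss of power, and also a tendency to over-reject. This leads to two questions. How weak a change can any test detect under their mixing condition? And down to which scale can the bootstrap be trusted?

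For independent real Gaussian noise with variance $\sigma^2$, a small set is detectable when $\delta^2|C|/\sigma^2$ exceeds $2\log(n^d/|C|)$, and the constant $2$ is sharp (see \cite{ADH,CW,DS,SA}). Enikeeva et al.\ \cite{EMPW} proved the same for stationary Gaussian sequences with known covariance and known length of the change, with $\sigma^2$ the long-run variance. For non-Gaussian time series, the multiscale procedures of \cite{DEV,KV} use Gaussian approximations above a polynomial minimal scale. K\"ohne and Mies \cite{KM} avoid a minimal scale under a sub-Gaussian physical dependence condition and obtain the optimal order of the boundary. For dependent fields, scan statistics under $m$-dependence are studied in \cite{KKM}, and the localization of rectangles in \cite{BKM}. We know of no exact detection boundary for a class defined by a mixing rate.

Our first result gives this boundary for polynomial rates, noise with all moments, and rectangles with polynomially growing sides. For cubes of side $n^\beta$ and the rate $r^{-a}$, the Gaussian boundary is correct if and only if
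\[\beta\ge\frac{d}{d+2a}.\]
Below this scale the constant is larger and passes through infinitely many regimes. Part of the loss remains even when the noise is in fact independent and Gaussian, as long as the test has to hold its level over the mixing class. We determine this part exactly as well. The optimal test takes its critical values from the empirical distribution of the local sums.

\subsection{Bootstrap for multiscale statistics}

The dependent wild bootstrap is due to Shao \cite{Shao} and was extended to Hilbert space valued fields in \cite{BW}. Sufficient conditions for multiplier approximations of high-dimensional maxima under dependence are given, among others, in \cite{CCW,KKS}. Our second result identifies the range of scales on which the bootstrap calibrates a multiscale statistic of the type introduced in \cite{DS}. With moving average multipliers of suitable polynomial bandwidth, a scan over rectangles with sides at least $n^\beta$ is valid throughout the class if $\beta>d/(d+2a)$. It can fail completely if $\beta<d/(d+2a)$. The case of equality is left open.

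The proofs use several known devices. Splitting a sum at random to exploit interlaced mixing goes back to Bradley \cite{Bradley92} and Bryc and Smole\'nski \cite{BS}, who obtained moment bounds in this way. Approximating grids and truncated likelihood ratios are standard in detection problems \cite{ADH,DS}. The combination of a smooth maximum with Slepian--Stein interpolation follows \cite{CCK13}. What we add is a self-bounding tail inequality that loses nothing in the exponent, a test built on it, and stationary fields that match it.

Notation is fixed in Section 1.3. Section 2 states the results and Section 3 contains the proofs.

\subsection{Notations}

Let $H\ne\{0\}$ be a separable real Hilbert space. We write $\|U\|_p=(\E\|U\|^p)^{1/p}$, $x\otimes y=\langle y,\cdot\rangle x$, and $\Cov(U,V)=\E\,U\otimes V$ for centered $U,V$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_{\tr}$.

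A block is a set $B=\Z^d\cap\prod_j(k_j,k_j+m_j]$ with integers $k_j$ and $m_j\ge1$. It has shape $m(B)=(m_1,\ldots,m_d)$, longest side $L=L(B)$ and cardinality $|B|$. For finitely supported $u:\Z^d\to\R$ with Euclidean norm $|u|_2$, put
\[S(u)=\sum_iu(i)\xi_i,\qquad \bar S(B)=|B|^{-1/2}S(\one_B).\]

Let $\rho(r)$ be the supremum of the maximal correlation between $\sigma(\xi_i:i\in M)$ and $\sigma(\xi_i:i\in N)$ over all $M,N\subset\Z^d$ whose projections on some coordinate axis have distance at least $r$. The projections may be interlaced. This is the coefficient used in \cite{BW}; elsewhere it is often called $\rho'$. Taking all $M,N$ at sup-distance at least $r$ gives $\rho^*(r)\ge\rho(r)$.

Fix constants $\kappa_0\ge1$ and $\kappa_p\ge2\sqrt p$, $p\ge2$. For $a>0$, consider centered strictly stationary fields with
\begin{equation}\label{eq:class}
\rho(r)\le\kappa_0r^{-a}\quad(r\ge1),\qquad\|\xi_0\|_p\le\kappa_p\quad(p\ge2).
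\end{equation}
By Lemma \ref{le:cov} below, the long-run covariance operator $\Sigma=\lim_n\Cov(\bar S(D_n),\bar S(D_n))$ exists. Let $\sigma^2=\|\Sigma\|$, and let $\cP_a$ be the class of fields satisfying \eqref{eq:class} and $\sigma\ge1/2$. The last condition only fixes the scale and excludes degeneracy. The i.i.d.\ members of $\cP_a$ form the class $\cP_\infty$.

For a block $B\subset D_n$, define
\[w_B=|B|^{-1/2}\big(\one_B-|B|n^{-d}\one_{D_n}\big),\qquad W_B=\sum_iw_B(i)X_i.\]
Given a bandwidth $q$ and i.i.d.\ standard normal $\zeta_i$ independent of the data, the moving average multipliers and the bootstrap sums are
\[V(i)=q^{-d/2}\sum_{s\in\{0,\ldots,q-1\}^d}\zeta_{i-s},\qquad S^\star(u)=\sum_{i\in D_n}u(i)V(i)(X_i-\bar X_n),\]
where $\bar X_n$ is the sample mean. Put $W_B^\star=S^\star(w_B)$. Probability conditional on the data is denoted by $\Pr^\star$. Finally, $\hat\sigma^2$ is the largest eigenvalue of the conditional covariance operator of $S^\star(n^{-d/2}\one_{D_n})$. This operator is the Bartlett estimator of $\Sigma$.

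\section{Main results}

\subsection{The detection boundary}

Let $\beta\in(0,1)^d$ and $0<a\le a'\le\infty$, with $a$ finite. For a test $\phi_n$, let $\mathrm{size}_a(\phi_n)$ be the supremum of the rejection probability over $\delta=0$, $\mu\in H$ and $\xi\in\cP_a$. Let $\mathrm{power}_{a',\beta,x}(\phi_n)$ be its infimum over $\mu\in H$, $\xi\in\cP_{a'}$, all blocks $C\subset D_n$ with sides $\lceil n^{\beta_j}\rceil$, and all $\delta$ with
\[\|\delta\|\sqrt{|C|}\ge\sigma x\sqrt{\log n}.\]
The case $a'=a$ is the usual minimax problem. The case $a'>a$ asks what can be gained when the noise is less dependent than the test has to allow for. Define
\[h=\sum_{j=1}^d(1-\beta_j),\qquad R=a\max_j\beta_j,\qquad R'=a'\max_j\beta_j,\]
and, with $0\cdot\infty=0$,
\begin{equation}\label{eq:b}
b_{a,a'}(\beta)^2=\max_{k=0,1,2,\ldots}2(k+2)\big(\max\{h-R,\,h/2\}-kR'\big).
\end{equation}
The two extreme cases are
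\begin{align*}
b_{a,a}(\beta)^2&=\max_{k\ge0}2(k+1)(h-kR)=2\sum_{k\ge0}(h-2kR)_+,\\
b_{a,\infty}(\beta)^2&=2h+2(h-2R)_+.
\end{align*}
For every $a'$, \eqref{eq:b} equals the Gaussian value $2h$ if and only if $h\le2R$.

\begin{theorem}\label{thm:boundary}
Let $0<a<\infty$.
\begin{itemize}
\item[(a)] There is a sequence of tests $\phi_n$, depending only on the class $\cP_a$, such that $\mathrm{size}_a(\phi_n)\to0$ and
\[\mathrm{power}_{a',\beta,x}(\phi_n)\to1\]
for all $a'\in[a,\infty]$, $\beta\in(0,1)^d$ and $x>b_{a,a'}(\beta)$.
\item[(b)] If $a'\in[a,\infty]$, $\beta\in(0,1)^d$ and $0<x<b_{a,a'}(\beta)$, then every sequence of tests satisfies
\[\mathrm{power}_{a',\beta,x}(\phi_n)\le e\cdot\mathrm{size}_a(\phi_n)+o(1).\]
If $a'=a$ or $h\le2R$, the factor $e$ can be replaced by $1$.
\end{itemize}
\end{theorem}

The test in (a) rests on the following inequality. For a block $B$, define the smoothed tail function
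\[\Psi_B(x)=\E\exp\Big\{-\tfrac12\big(x-\|\bar S(B)\|/\sigma\big)_+^2\Big\}.\]

\begin{proposition}\label{prop:tail}
The following hold uniformly over $\cP_a$, with $L=L(B)$.
\begin{itemize}
\item[(a)] Let $\eta,K>0$. If the shortest side of $B$ is large enough, then
\[\Pr(\|\bar S(B)\|>\sigma x)\le L^\eta\big\{\Psi_B(x)^2+L^{-a}\Psi_B(x)\big\},\qquad0\le x\le K\sqrt{\log L}.\]
\item[(b)] For fixed $x\ge0$, as the shortest side of $B$ tends to infinity,
\[\Pr\big(\|\bar S(B)\|>\sigma x\sqrt{\log L}\big)\le L^{-I(x)+o(1)},\qquad\Psi_B\big(x\sqrt{\log L}\big)\le L^{-J(x)+o(1)},\]
where
\[I(x)=\min_{k=0,1,\ldots}\Big\{ka+\frac{x^2}{2(k+1)}\Big\},\qquad J(x)=\min_{k=0,1,\ldots}\Big\{ka+\frac{x^2}{2(k+2)}\Big\}.\]
\end{itemize}
\end{proposition}

A scan needs tail probabilities below $|B|/n^d$, and these cannot be estimated from $n^d/|B|$ disjoint blocks. Part (a) bounds them in terms of $\Psi_B$, which is large enough to be estimated.

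To define the test, take $q=\lfloor\sqrt n\rfloor$, $0<\beta_0<1/2$ and $0<\eta<\beta_0\min\{a,d/2\}$. For each shape $m$ with sides in $[n^{\beta_0},n^{1-\beta_0}]$, consider the $N_m=\prod_j\lfloor n/m_j\rfloor$ blocks of the regular tiling with this shape that lie in $D_n$. Let $L$ and $|B|$ refer to this shape, and set
\begin{gather*}
\hat\Psi_m(x)=\frac1{N_m}\sum_{\text{tiles }B}\exp\Big\{-\tfrac12\big(x-\|W_B\|/\hat\sigma\big)_+^2\Big\},\\
t_m=n^{-\eta}\min\Big\{\frac{L^a|B|}{n^d},\Big(\frac{|B|}{n^d}\Big)^{1/2}\Big\},\qquad\hat x_m=\inf\{x:\hat\Psi_m(x)\le t_m\}.
\end{gather*}
The test rejects if some block $B\subset D_n$ with one of these shapes, in any position, satisfies
\begin{equation}\label{eq:test}
\|W_B\|/\hat\sigma>\min\{\hat x_{m(B)}+3,\ \log n\}.
\end{equation}
The tests of Theorem \ref{thm:boundary}(a) are obtained by letting $\beta_0$ and $\eta$ decrease to zero slowly.

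\begin{remark}
The ratio $b_{a,a'}^2/(2h)$ is the factor by which the signal energy must exceed the Gaussian requirement. For squares of side $n^\beta$ in the plane and $a=1$, it takes the following values.
\[
\begin{array}{l|cccc}
\beta&\ge0.5&0.4&0.25&0.1\\\hline
a'=1&1&4/3&2&5\\
a'=\infty&1&4/3&5/3&17/9
\end{array}
\]
In general the ratio is unbounded for $a'=a$ and is below $2$ for $a'=\infty$. The loss is not caused by heavy tails, since the fields used in the proof of (b) have sub-Gaussian marginals.
\end{remark}

\subsection{Dependent wild bootstrap for the multiscale scan}

Let $\cB_n(\beta)$ consist of all blocks $B\subset D_n$ with $|B|\le n^d/2$ and $m_j(B)\ge n^{\beta_j}$ for every $j$. With $\mathrm{pen}(B)=\{2\log(n^d/|B|)\}^{1/2}$, put
\[M_n=\max_{B\in\cB_n(\beta)}\{\|W_B\|-\hat\sigma\,\mathrm{pen}(B)\},\qquad M_n^\star=\max_{B\in\cB_n(\beta)}\{\|W^\star_B\|-\hat\sigma\,\mathrm{pen}(B)\}.\]
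For $\alpha\in(0,1)$, let $c_n^\star$ be the conditional $(1-\alpha)$-quantile of $M_n^\star$.

\begin{theorem}\label{thm:boot}
Let $0<a<\infty$, $\beta\in(0,1)^d$ and $q=\lfloor n^\varsigma\rfloor$ with $0<\varsigma<\min_j\beta_j$.
\begin{itemize}
\item[(a)] If $h<2R$ and $\delta=0$, then $\Pr(M_n>c_n^\star)\to\alpha$ uniformly over $\cP_a$.
\item[(b)] For every $\eta>0$, $\Pr(M_n>c_n^\star)\to1$ uniformly over $\xi\in\cP_a$, $C\in\cB_n(\beta)$ and all $\delta$ with
\[\|\delta\|\sqrt{|C|}\,(1-|C|/n^d)\ge\sigma\big\{\mathrm{pen}(C)+\eta\sqrt{\log n}\big\}.\]
\item[(c)] If $h>2R$, there is a field $\xi\in\cP_a$, not depending on $n$ and satisfying $\rho^*(r)\le r^{-a}$, such that $\limsup_n\Pr(M_n>c_n^\star)=1$ for $\delta=0$.
\end{itemize}
\end{theorem}

Thus, for $h<2R$, the bootstrap test has exact asymptotic level and attains the boundary of Theorem \ref{thm:boundary}. For $h>2R$, Theorem \ref{thm:boundary}(b) shows that no other calibration can combine a small size over $\cP_a$ with the power in (b).

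\begin{remark}
If $a>d$, the field in (c) satisfies all the mixing and moment assumptions of both main theorems of \cite{BW}.
\end{remark}

\begin{remark}
For $\R^p$-valued data, the indicator functions $\one\{X_i\le\cdot\}$ are bounded elements of a weighted $L^2$-space, as in \cite{BW}. The statements on size and level therefore apply to Cram\'er--von Mises type scans without moment assumptions, provided the mixing rate holds and $\Sigma\ne0$.
\end{remark}

\section{Proofs}

Uniform statements are proved along an arbitrary sequence of fields in the class. The letters $c$ and $\theta$ denote positive constants that may change from line to line. They depend only on the class and on parameters that have been fixed. A probability is \emph{negligible} if it is $O(n^{-D})$ for every $D$.

We write $U_n\prec u_n$ if $\|U_n\|_p=O(n^\epsilon u_n)$ for all $p$ and all $\epsilon>0$. Then $\Pr(\|U_n\|>n^\epsilon u_n)$ is negligible. Such bounds can be multiplied, and a bound that holds uniformly for polynomially many variables also holds for their maximum. For an operator $Q$, put $[Q]=\|Q\|+|\tr\,Q|\le2\|Q\|_{\tr}$.

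We use the theorem of Cs\'aki and Fischer (see \cite{Bradley05}): if the $\sigma$-algebras $\mathcal F_j\vee\mathcal G_j$ are independent, the maximal correlation of $\bigvee\mathcal F_j$ and $\bigvee\mathcal G_j$ is the supremum of those of the pairs $(\mathcal F_j,\mathcal G_j)$.

\subsection{Preliminary results}

\begin{lemma}[\cite{BW}, Lemma 1, building on \cite{Zhang}]\label{le:ros}
Let $(Z_i)$ be a centered, not necessarily stationary field in a separable Hilbert space, with $\rho(r)\le\kappa_0r^{-a}$. For $p\ge2$ and every finite index set,
\[\E\Big\|\sum Z_i\Big\|^p\le c\Big\{\sum\E\|Z_i\|^p+\Big(\sum\E\|Z_i\|^2\Big)^{p/2}\Big\}\le2c\Big(\sum\|Z_i\|_p^2\Big)^{p/2}.\]
In particular, $\|S(u)\|_p\le c|u|_2$.
\end{lemma}

The constant is uniform over these fields. Otherwise, independent finite counterexamples could be placed on disjoint index sets, and by the Cs\'aki--Fischer theorem they would form a single field violating the lemma.

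\begin{lemma}\label{le:cov}
Assume \eqref{eq:class}.
\begin{itemize}
\item[(a)] If the projections of sets $A_j$ on one fixed axis have pairwise distances at least $g$, then
\[\Big\|\sum_{j\ne j'}\Cov\big(S(u\one_{A_j}),S(v\one_{A_{j'}})\big)\Big\|_{\tr}\le c\rho(g)|u|_2|v|_2.\]
\item[(b)] There is a positive trace class operator $\Sigma$ such that, for blocks $B,B'$ with all sides at least $m$,
\[\big\|\Cov(S(\one_B),S(\one_{B'}))-|B\cap B'|\Sigma\big\|_{\tr}\le cm^{-\theta}\sqrt{|B||B'|}.\]
\item[(c)] Let the $A_j$ be disjoint parallel slabs, or the cubes of a regular tiling, and let $Q=\sum_jS(u\one_{A_j})\otimes S(v\one_{A_j})$. Then
\[\big\|[Q-\E Q]\big\|_p\le c\,|v|_2\max_j|u\one_{A_j}|_2.\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $U$ be centered, and let $U,V$ generate $\sigma$-algebras with maximal correlation at most $\rho$. Expansion in a basis gives
\begin{equation}\label{eq:corr}
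|\E\langle U,V\rangle|\le\rho\|U\|_2\|V\|_2.
\end{equation}
Replacing $U$ by $TU$ with $\|T\|\le1$ gives the same bound for $\|\E\,U\otimes V\|_{\tr}$. Now select each $A_j$ independently with probability $1/2$. Let $A$ be the union of the selected sets and $A'$ that of the others. The sum in (a) is four times the average of $\Cov(S(u\one_A),S(v\one_{A'}))$, so Lemma \ref{le:ros} gives the claim.

(b) Suppose first that $u,v$ are constant on the cubes of the tiling with side $\ell$. Shrink each cube to side $\ell-\lceil\sqrt\ell\rceil$. This changes $u$ by at most $c\ell^{-1/4}|u|_2$, and similarly for $v$. Apply (a) along the first axis, then within each slab along the second axis, and so on, summing the errors by the Cauchy--Schwarz inequality. Only the covariances of single cubes remain. By stationarity there is thus a positive operator $\Sigma_\ell$ with
\[\|\Cov(S(u),S(v))-\langle u,v\rangle\Sigma_\ell\|_{\tr}\le c\ell^{-\theta}|u|_2|v|_2.\]
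The indicator of a cube with side $\ell\ell'$ gives $\|\Sigma_\ell-\Sigma_{\ell'}\|_{\tr}\le c(\ell^{-\theta}+\ell'^{-\theta})$. Hence $\Sigma_\ell$ converges at this rate to some $\Sigma$. Finally, take $\ell=\lceil\sqrt m\rceil$. Then $\one_B$ is within $cm^{-1/4}\sqrt{|B|}$ of a function constant on the cubes, and likewise for $B'$.

(c) Apply Lemma \ref{le:ros} to the centered summands, viewed as Hilbert--Schmidt operators, and to their traces. Their $L^p$-norms are at most $c|u\one_{A_j}|_2|v\one_{A_j}|_2$, and their mixing coefficients are at most those of $\xi$.
\end{proof}

\begin{lemma}\label{le:bootcov}
Let $q=\lfloor n^\varsigma\rfloor$ and $0<\varsigma<\varsigma'\le1$. Let $Q^\star(u,v)$ be the conditional covariance of $S^\star(u)$ and $S^\star(v)$. If $\delta=0$, then
\[[Q^\star(u,v)-\langle u,v\rangle\Sigma]\prec n^{-\theta}\]
uniformly over normalized indicators $u,v$ of blocks in $D_n$ with sides at least $n^{\varsigma'}$. In particular, $|\hat\sigma-\sigma|\prec n^{-\theta}$. Adding $\delta\one_C$ to the data changes $\hat\sigma$ by at most $\|\delta\|\sqrt{|C|}(q/n)^{d/2}$.
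\end{lemma}

\begin{proof}
Put $\tilde S(u)=\sum_{i\in D_n}u(i)(X_i-\bar X_n)$. With $P$ running through all cubes of side $q$,
\[Q^\star(u,v)=q^{-d}\sum_P\tilde S(u\one_P)\otimes\tilde S(v\one_P).\]
For any weights $u$,
\begin{equation}\label{eq:window}
q^{-d}\sum_P\Big(\sum_{i\in P}u(i)\Big)^2\le q^d|u|_2^2.
\end{equation}
Under the hypothesis, $\|\bar X_n-\mu\|\prec n^{-d/2}$ and $q^{-d}\sum_P\|S(u\one_P)\|^2\prec1$. Replacing $\tilde S$ by $S$ therefore causes an error $\prec(q/n)^{d/2}$ in trace norm.

The resulting operator is the average, over $q^d$ tilings, of operators $Q$ as in Lemma \ref{le:cov}(c). For each of them, $[Q-\E Q]\prec(q/n^{\varsigma'})^{d/2}$. In $\E Q$, apply Lemma \ref{le:cov}(b) to the cubes contained in both blocks. The cubes cut by the boundary of a block carry a fraction $O(q/n^{\varsigma'})$ of its volume, so they contribute $O((q/n^{\varsigma'})^{1/2})$ by the Cauchy--Schwarz inequality. This proves the first claim.

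The last claim follows from \eqref{eq:window}, because $\hat\sigma$ is a seminorm of the data.
\end{proof}

We next discretize the blocks. Let $B\subset D_n$ have sides $m_j\ge n^{\beta_0}$, and let $0<\tau<\beta_0$. Let $\Delta_j$ be the largest power of two not exceeding $m_jn^{-\tau}$. Denote by $B^\circ$ the largest subblock of $B$ whose endpoints in direction $j$ are multiples of $\Delta_j$. Then $|B\setminus B^\circ|\le2dn^{-\tau}|B|$, so
\begin{equation}\label{eq:grid1}
\max_B\|\bar S(B)-\bar S(B^\circ)\|\prec n^{-\tau/2},\qquad|w_B-w_{B^\circ}|_2\le cn^{-\tau/2}.
\end{equation}
There are $O(\log^dn)$ vectors $\Delta$. Each gives at most $\prod_j(2n^{1+\tau}/\Delta_j)$ blocks $B^\circ$, of volume at most $\prod_j(2n^\tau\Delta_j)$. Hence the set $\mathcal G$ of all $B^\circ$ satisfies
\begin{equation}\label{eq:grid2}
\sum_{A\in\mathcal G}|A|/n^d\le n^{2d\tau+o(1)}.
\end{equation}

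\begin{lemma}\label{le:union}
Consider a family of blocks in $D_n$ with sides at least $n^{\beta_0}$. Suppose that $\Pr(\|\bar S(B)\|>\sigma y_B)\le cn^{-\theta}|B|/n^d$ for deterministic numbers $y_B$. Then, with probability tending to one, $\|\bar S(B)\|\le\sigma(y_B+1)$ for the whole family.
\end{lemma}

\begin{proof}
Take $\tau<\theta/(2d)$. Among the members with the same $B^\circ$, choose one with the smallest $y_B$. Use a union bound and \eqref{eq:grid2} for the chosen blocks, and \eqref{eq:grid1} for the others.
\end{proof}

\subsection{The tail inequality}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
We may assume that $\sigma=1$ and that the first side of $B$ is the longest. In this proof, negligibility refers to powers of $L$. Fix $0<\tau\le1/4$, put $\ell=\lceil L^{1-\tau}\rceil$ and $g=\lceil L^{1-2\tau}\rceil$, and define the slabs
\begin{equation}\label{eq:slabs}
A_j=\{i:\ j(\ell+g)<i_1\le j(\ell+g)+\ell\}.
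\end{equation}
Let $Y_j=|B|^{-1/2}S(\one_{B\cap A_j})$ and $Y=\sum_jY_j$. By Lemma \ref{le:ros}, $\Pr(\|\bar S(B)-Y\|>1)$ is negligible. Let $Y_j',Y'$ be formed from an independent copy $\xi'$ of $\xi$. With independent random signs $\varepsilon_j$, set
\[U=\sum_j\varepsilon_jY_j,\qquad U'=\sum_j\varepsilon_jY_j'.\]

The field $(\xi,\xi')$ in $H\oplus H$ has the same mixing coefficients as $\xi$, and its long-run covariance $\Sigma\oplus\Sigma$ has norm one. Put $Q=\sum_j(Y_j,Y_j')\otimes(Y_j,Y_j')$. By Lemma \ref{le:cov}, there is a constant $c_1$ such that
\[\Omega=\{\|Q\|\le1+\tau,\ \tr\,Q\le c_1^2/2\}\]
has a complement of negligible probability once the shortest side is large.

Let $z$ be a standard Gaussian vector in the range of $Q$. Since $\cosh t\le e^{t^2/2}$, we have for $0\le s<1/\|Q\|$
\begin{equation}\label{eq:det}
\begin{split}
\E_\varepsilon e^{s\|(U,U')\|^2/2}&=\E_z\E_\varepsilon e^{\sqrt s\langle z,(U,U')\rangle}\\
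&\le\det(\mathrm{Id}-sQ)^{-1/2}\le\exp\Big\{\frac{s\,\tr\,Q}{2(1-s\|Q\|)}\Big\}.
\end{split}
\end{equation}
With $s=1/(1+2\tau)$, this gives on $\Omega$
\begin{equation}\label{eq:rad}
{\Pr}_\varepsilon\big(\|U\|^2+\|U'\|^2\ge y^2\big)\le c\exp\{-y^2/(2+4\tau)\}.
\end{equation}

On $\Omega$ we also have $\Pr_\varepsilon(\|U\|\le c_1)\ge1/2$. Consequently,
\[\Pr(\|Y\|>x+c_1)\le\Pr(\Omega^c)+2\Pr(\|Y+U\|>x,\ \|Y-U\|>x).\]
For fixed signs, $Y+U$ and $Y-U$ depend on complementary collections of slabs. If the two events on the right have probabilities $p_1,p_2$ for these signs, their intersection has probability at most $p_1p_2+\rho(g)(p_1+p_2)/2$. Averaging over the signs yields
\begin{equation}\label{eq:star}
\begin{split}
\Pr(\|Y\|>x+c_1)\le{}&\Pr(\Omega^c)+2\Pr(\|Y+U\|>x,\ \|Y'-U'\|>x)\\
&+2\rho(g)\Pr(\|Y+U\|>x).
\end{split}
\end{equation}

(a) Put $\tilde\Psi(x)=\E\exp\{-(x-\|Y\|)_+^2/(2+4\tau)\}$. Condition on $(\xi,\xi')$ and use \eqref{eq:rad}. As $Y$ and $Y'$ are independent, the right side of \eqref{eq:star} is at most $c\tilde\Psi(x)^2+c\rho(g)\tilde\Psi(x)$ plus a negligible term. For $0\le t\le x$,
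\[\frac{(t-c_1-2)_+^2}{2+4\tau}\ge\frac{t^2}2-\tau x^2-(c_1+2)x.\]
Hence $\tilde\Psi(x-c_1-1)\le L^{\tau K^2+o(1)}\Psi_B(x)$ for $0\le x\le K\sqrt{\log L}$. Negligible terms can be absorbed, because $\Psi_B(x)\ge L^{-K^2/2}$. Apply \eqref{eq:star} at $x-c_1-1$ and note that $\rho(g)\le\kappa_0L^{-a+2a\tau}$. Part (a) follows if $\tau$ is small enough.

(b) We first need a crude bound. Let $T(x)=\Pr(\|Y\|>x)$. By \eqref{eq:rad} and \eqref{eq:star},
\[T(x+y+c_1)\le2T(x)^2+c_2e^{-y^2/3}+c_2L^{-a/2},\qquad y\ge0.\]
Put $s_i=2^{-2^i}/4$, so that $2s_i^2=s_{i+1}/2$. By Chebyshev's inequality, $T(x_0)\le s_0$ for some constant $x_0$. In step $i$, take for $y$ a large constant times $2^{i/2}$. Induction gives $T(c2^{i/2})\le s_i$ as long as $s_i\ge4c_2L^{-a/2}$. Now choose $2^i$ comparable to a small multiple of $\log L$. It follows that for every $\epsilon>0$ there is $t_0>0$ such that
\[N=\|\bar S(B)\|/\sqrt{\log L}\]
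satisfies $\Pr(N>\epsilon)\le L^{-t_0}$ eventually. Thus the statement
\begin{equation}\label{eq:ind}
\Pr(N>\epsilon+y)\le L^{-\min\{I(y),t\}+o(1)}\quad\text{for every fixed }y\ge0
\end{equation}
holds with $t=t_0$.

Assume \eqref{eq:ind} for some $t$. Split the range of $N-\epsilon$ into $(-\infty,0]$, $(x,\infty)$ and a fine finite partition of $(0,x]$. Since $\min_y\{I(y)+(x-y)^2/2\}=J(x)$, we obtain
\begin{equation}\label{eq:ind2}
\Psi_B\big((\epsilon+x)\sqrt{\log L}\big)=\E L^{-(\epsilon+x-N)_+^2/2}\le L^{-\min\{J(x),t\}+o(1)}.
\end{equation}
Comparing the $k$th term of $J$ with the terms $k+1$ and $2k$ of $I$ shows that $a+J\ge I$ and $2J\ge I$. Part (a) now gives \eqref{eq:ind} with $t$ replaced by $\min\{2t,t+a\}$. Therefore \eqref{eq:ind} and \eqref{eq:ind2} hold for every $t$. Let $\epsilon\to0$ and use the continuity of $I$ and $J$.
\end{proof}

\subsection{Least favorable fields}

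The following fields are real valued, and are embedded in $H$ along a unit vector. Fix a block $B$ with longest side $L$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and let $f$ be a symmetric density with $f\ge p_0\varphi_1$, where $p_0\ge1/2$.

Call distinct sites $u,u'$ neighbors if $u+B$ and $u'+B$ intersect. Each site has fewer than $2^d|B|$ neighbors. Make each site a seed independently with probability $\pi=2^{-d-1}/|B|$, and let $\cT$ be the set of seeds without a neighboring seed. The boxes $u+B$, $u\in\cT$, are disjoint, and $\pi/2\le\Pr(u\in\cT)\le\pi$.

Start from an i.i.d.\ standard normal field $\Gamma$. Independently, make each site active with probability $1-p_0$. For every active $u\in\cT$, add a constant to $\Gamma$ on $u+B$, chosen so that the normalized sum over this box becomes an independent draw from $(f-p_0\varphi_1)/(1-p_0)$. Call the resulting field $\xi^f$. It is centered and strictly stationary, and $\rho^*(r)=0$ for $r\ge4L$.

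Given $\cT$, the boxes and the remaining sites are independent. The normalized box sums $Y_u$ have density $f$, and are independent of the deviations from the box means. Let $\mu_f$ be the law of one box; it is linear in $f$. Let $\rho_f$ be the largest maximal correlation under $\mu_f$ between two disjoint sets of sites.

\begin{lemma}\label{le:field}
The field $\xi^f$ satisfies $\rho^*(1)\le\rho_f+c(1-p_0)$, where $c$ depends only on $d$.
\end{lemma}

\begin{proof}
By the Cs\'aki--Fischer theorem, the maximal correlation between disjoint sets, conditional on $\cT$, is at most $\rho_f$. By the conditional covariance formula it suffices to prove
\begin{equation}\label{eq:hidden}
\var\,\E[F\mid\cT]\le c(1-p_0)\var F
\end{equation}
for bounded functions $F$ of finitely many sites.

Let $F_{\cV}$ be the value of $F$ when a fixed set $\cV$ of pairwise non-neighboring sites is used in place of $\cT$, and put $\Phi(\cV)=\E F_{\cV}$. For $\cW\subset\cV$ with $|\cW|\le2^d$, define
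\[\chi_{\cW}=p_0^{-|\cW|}\one\{\text{no site of $\cW$ is active}\}.\]
Then $\Phi(\cV\setminus\cW)-\Phi(\cV)=\E[F_{\cV}(\chi_{\cW}-1)]$ and $\var\chi_{\cW}\le c(1-p_0)$. Suppose that each member of a family $(\cW_s)$ of such sets meets at most $N$ members. The covariance matrix of the $\chi_{\cW_s}$ then has norm at most $cN(1-p_0)$, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_s\{\Phi(\cV\setminus\cW_s)-\Phi(\cV)\}^2\le cN(1-p_0)\var F_{\cV}.
\end{equation}

Turning a site $s$ into a seed either adds $s$ to $\cT$, or removes from $\cT$ the set $\cW_s$ of its neighbors in $\cT$. The Efron--Stein inequality for the seed indicators therefore yields
\[\var\Phi(\cT)\le\E\sum_{s\in\cT}\{\Phi(\cT\setminus\{s\})-\Phi(\cT)\}^2+\pi\,\E\sum_s\{\Phi(\cT\setminus\cW_s)-\Phi(\cT)\}^2.\]
We have $|\cW_s|\le2^d$, and each $\cW_s$ meets at most $4^d|B|$ of these sets. Since $\pi|B|\le1$, \eqref{eq:bessel} gives \eqref{eq:hidden}.
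\end{proof}

\begin{lemma}\label{le:box}
\begin{itemize}
\item[(a)] Fix an integer $K\ge0$ and $\gamma\in(0,1)$. Suppose that $\epsilon\le1/2$ and, for some weights $p_k\ge0$,
\begin{equation}\label{eq:sandwich}
\sum_{k=0}^Kp_k\varphi_{1+\gamma k}\le f\le p_0\varphi_1+\epsilon\sum_{k=0}^Kp_k\varphi_{1+\gamma(k+1)}.
\end{equation}
Then $\xi^f$ has $\rho^*(1)\le c\epsilon$ and $|\sigma^2-1|\le c\epsilon$. If $\epsilon=L^{-a}/\log L$ and $L$ is large, then $\xi^f\in\cP_a$.
\item[(b)] Fix any $\gamma>0$ and let $f=(\varphi_1+\epsilon\varphi_{1+\gamma})/(1+\epsilon)$. Then $\rho^*(1)\to0$ as $\epsilon\to0$, uniformly in $B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Integration of \eqref{eq:sandwich} gives $1-p_0\le\epsilon$. Let $\mu_k$ be the box law for $\varphi_{1+\gamma k}$, with expectation $\E_k$ and $L^2$-norm $\|\cdot\|_{(k)}$. It is the law of $\Gamma+Z|B|^{-1/2}\one_B$ with an independent $Z\sim\mathcal N(0,\gamma k)$.

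Let $F$ and $G$ depend on disjoint sets of $s|B|$ and $t|B|$ sites. For $v\ge1$,
\[\int\frac{\varphi_1(y-z)^2}{\varphi_v(y)}\,dy=\frac v{\sqrt{2v-1}}\exp\Big\{\frac{z^2}{2v-1}\Big\}.\]
Use this with the shift $\sqrt s\,z$ and $v=1+s\gamma k$. The Cauchy--Schwarz inequality gives
\[\E\big|F(\Gamma+z|B|^{-1/2}\one_B)\big|\le c\|F\|_{(k)}\exp\Big\{\frac{sz^2}{2(1+2s\gamma k)}\Big\},\]
and the same holds for $G$ with $t$ in place of $s$. Since $s+t\le1$, concavity and monotonicity imply
\[\frac s{1+2s\gamma k}+\frac t{1+2t\gamma k}\le\frac1{1+\gamma k}<\frac1{\gamma(k+1)}.\]
Given $Z=z$, the variables $F$ and $G$ are independent. Integrating the product of the two bounds against $\mathcal N(0,\gamma(k+1))$ therefore gives
\begin{equation}\label{eq:step}
\E_{k+1}|FG|\le c\|F\|_{(k)}\|G\|_{(k)}.
\end{equation}

Now let $F,G$ have mean zero and variance one under $\mu_f$. Write $\mu_f=p_0\mu_0+\lambda$, where $\lambda\ge0$ has mass $1-p_0$. By \eqref{eq:sandwich} and \eqref{eq:step},
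\[\int|FG|\,d\lambda\le c\epsilon\sum_kp_k\|F\|_{(k)}\|G\|_{(k)}\le c\epsilon.\]
Moreover, $|p_0\E_0F|=|\int F\,d\lambda|\le\sqrt\epsilon$, and likewise for $G$. As $\mu_0$ is a product measure,
\begin{equation}\label{eq:zero}
p_0|\E_0FG|\le2\epsilon.
\end{equation}
Thus $\rho_f\le c\epsilon$, and Lemma \ref{le:field} applies.

Conditioning on $\cT$ shows that $\sigma^2=1+|B|\Pr(0\in\cT)(\int y^2f(y)\,dy-1)=1+O(\epsilon)$. Also $\|\xi_0^f\|_p\le\sqrt p\,(1+c|B|^{-1/2})$. Together with $\rho^*(4L)=0$, this proves the last assertion.

(b) Only the normalized sums $\sqrt sZ+\Gamma_1$ and $\sqrt tZ+\Gamma_2$ over the two sets matter. Here $\Gamma_1,\Gamma_2$ are independent standard normal variables, and $Z$ is a mixture of $0$ and $\mathcal N(0,\gamma)$. These sums arise from $Z+\Gamma_1$ and $Z+\Gamma_2$ by scaling and adding independent noise, so it suffices to treat the latter pair.

In view of \eqref{eq:zero}, we only have to bound $\epsilon\E_1|FG|$. We know that $\|F\|_{(0)}^2\le2$ and $\epsilon\|F\|_{(1)}^2,\epsilon\|G\|_{(1)}^2\le2$. The set $\{|Z+\Gamma_1|\le A\}$ contributes at most $c_A\sqrt\epsilon$, because $\varphi_{1+\gamma}/\varphi_1$ is bounded on $[-A,A]$. The density of a nondegenerate Gaussian pair with respect to the product of its marginals is square integrable. By the Cauchy--Schwarz inequality, the contribution of the complement therefore tends to zero as $A\to\infty$, uniformly in $\epsilon,F,G$. Let $\epsilon\to0$ and then $A\to\infty$, and apply Lemma \ref{le:field}.
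\end{proof}

\subsection{Gaussian approximation}

In this subsection $\delta=0$, $q$ is as in Theorem \ref{thm:boot}, and $\cB=\cB_n(\beta)$. Let $G=(G_B)_{B\in\cB}$ be defined like $W=(W_B)_{B\in\cB}$, but from i.i.d.\ $\mathcal N(0,\Sigma)$ noise. Its covariance operators are $Q^G_{BB'}=\langle w_B,w_{B'}\rangle\Sigma$. For $y\in\R^{\cB}$, let
\[K_y=\{z\in H^{\cB}:\|z_B\|^2\le y_B\text{ for all }B\}.\]

\begin{lemma}\label{le:gauss}
\begin{itemize}
\item[(a)] For $\epsilon>0$, $\sup_y\Pr(G\in K_{y+\epsilon}\setminus K_y)\le c\sqrt{\epsilon\log n}$.
\item[(b)] $\sup_y|\Pr^\star(W^\star\in K_y)-\Pr(G\in K_y)|\to0$ in probability.
\item[(c)] If $h<2R$, then $\sup_y|\Pr(W\in K_y)-\Pr(G\in K_y)|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use Nazarov's inequality (\cite{CCK17}, Lemma A.1). For a centered Gaussian vector in $\R^p$, $p\ge2$, with variances bounded below, it states that raising all arguments of the distribution function by $t$ raises its value by at most $ct\sqrt{\log p}$.

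Let $g_B$ be the coordinate of $G_B$ along a leading eigenvector of $\Sigma$. Then $\var\,g_B\ge1/8$, and $(g_B)$ is independent of the orthogonal components $(G_B^\perp)$. Given the latter, $G\in K_y$ means, up to a null set, that $\pm g_B\le(y_B-\|G_B^\perp\|^2)_+^{1/2}$ for all $B$. These bounds grow by at most $\sqrt\epsilon$ when $y$ is replaced by $y+\epsilon$. Since $|\cB|\le n^{2d}$, (a) follows.

\emph{Smoothing.} Let $\Lambda=n^\vartheta$, with a small $\vartheta>0$ to be chosen last. Take a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
\[e_B(z)=\Lambda(\|z_B\|^2-y_B),\qquad F(z)=\psi\Big(\log\sum_Be^{e_B(z)}\Big),\qquad\pi_B(z)=\frac{e^{e_B(z)}}{\sum_{B'}e^{e_{B'}(z)}}.\]
The function $F$ lies between the indicators of $K_{y-\Lambda^{-1}\log|\cB|}$ and $K_{y+\Lambda^{-1}}$. By (a), it suffices to compare expectations of $F$, uniformly in $y$.

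Write $|z|_\infty=\max_B\|z_B\|$. Differentiation gives
\begin{align}
\|\nabla_BF(z)\|&\le c\Lambda|z|_\infty\pi_B(z),\label{eq:d1}\\
\nabla^2F(z)[v,v]&=\sum_{B,B'}c_{BB'}(z)\langle z_B,v_B\rangle\langle z_{B'},v_{B'}\rangle+\sum_Bc_B(z)\|v_B\|^2,\notag\\
|\nabla^3F(z)[v,v,v]|&\le c\Lambda^3(1+|z|_\infty)^3\sum_B\pi_B(z)\|v_B\|^3,\label{eq:d3}
\end{align}
where $\sum|c_{BB'}|+\sum|c_B|\le c\Lambda^2$. For \eqref{eq:d3}, note that the $k$th derivative of $e_B$ in direction $v$ is bounded by $\{2\Lambda(1+|z|_\infty)\|v_B\|\}^k$, and use Jensen's inequality for the weights $\pi_B$. For an array $Q$ of operators, put
\[\nabla^2F(z)\cdot Q=\sum_{B,B'}c_{BB'}(z)\langle z_B,Q_{BB'}z_{B'}\rangle+\sum_Bc_B(z)\tr\,Q_{BB}.\]
Then
\begin{equation}\label{eq:d2}
|\nabla^2F(z)\cdot Q|\le c\Lambda^2(1+|z|_\infty)^2\max_{B,B'}[Q_{BB'}].
\end{equation}

(b) Take $G$ independent of everything else, and let $Z=\sqrt t\,W^\star+\sqrt{1-t}\,G$. Given the data, $W^\star$ is Gaussian with covariance array $Q^\star_{BB'}=Q^\star(w_B,w_{B'})$. Integration by parts gives
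\[\frac d{dt}\E^\star F(Z)=\tfrac12\E^\star\nabla^2F(Z)\cdot(Q^\star-Q^G).\]
By Lemma \ref{le:bootcov} and bilinearity, $\max[Q^\star_{BB'}-Q^G_{BB'}]\prec n^{-\theta}$. In particular, $|W^\star|_\infty+|G|_\infty\prec1$. Now \eqref{eq:d2} proves (b) if $2\vartheta<\theta$.

(c) Assume that $\beta_1=\max_j\beta_j$, and fix a small $\tau>0$. Use the slabs \eqref{eq:slabs} with $\ell=\lceil n^{\beta_1-\tau}\rceil$ and $g=\lceil n^{\beta_1-2\tau}\rceil$, and the grid $\mathcal G=\{B^\circ:B\in\cB\}$. Define
\[Y_{j,B}=S(w_{B^\circ}\one_{A_j}),\qquad\tilde W=\sum_jY_j,\qquad Q_{BB'}=\sum_jY_{j,B}\otimes Y_{j,B'}.\]
Lemmas \ref{le:ros} and \ref{le:cov} together with \eqref{eq:grid1} give $|W|_\infty\prec1$ and
\begin{equation}\label{eq:small}
\begin{gathered}
|W-\tilde W|_\infty+\max_j|Y_j|_\infty+\max_B\sum_j\|Y_{j,B}\|^3\prec n^{-\tau/2},\\
\max_{B,B'}[Q_{BB'}-Q^G_{BB'}]\prec n^{-\theta}.
\end{gathered}
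\end{equation}
For $\vartheta<\tau/2$, \eqref{eq:d1} allows us to replace $W$ by $\tilde W$.

Put $Z=\sqrt t\,\tilde W+\sqrt{1-t}\,G$ and $Z^{(j)}=Z-\sqrt t\,Y_j$. Integrate by parts in $G$, and expand $\nabla F(Z^{(j)})[Y_j]$ around $Z$. This gives
\begin{equation}\label{eq:stein}
\frac d{dt}\E F(Z)=\frac1{2\sqrt t}\sum_j\E\nabla F(Z^{(j)})[Y_j]+\frac12\E\nabla^2F(Z)\cdot(Q-Q^G)+r_t,
\end{equation}
where $|r_t|\le\E\sum_j\sup_z|\nabla^3F(z)[Y_j,Y_j,Y_j]|$ and $z$ runs over the segment from $Z^{(j)}$ to $Z$.

Outside an event of negligible probability, $\Lambda(2|Z|_\infty+1)\max_j|Y_j|_\infty\le1$ for all $t$. In that case $\pi_B(z)\le e^2\pi_B(Z)$ on all these segments. The exceptional event can be ignored, since all integrands have polynomially bounded moments. By \eqref{eq:d3}--\eqref{eq:small}, the last two terms of \eqref{eq:stein} are at most $n^{2\vartheta-\theta+o(1)}+n^{3\vartheta-\tau/2+o(1)}$.

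For the first term, group the blocks $B$ by $A=B^\circ$, and put $\Pi_A=\sum_{B^\circ=A}\pi_B(Z)$. Given $G$, the vector $Z^{(j)}$ depends only on the slabs other than $A_j$. By \eqref{eq:corr} and \eqref{eq:d1}, the sum over $j$ is bounded, up to a negligible term, by
\[c\Lambda\rho(g)\sum_{A\in\mathcal G}\big\|(1+|Z|_\infty)\Pi_A\big\|_2\sum_j|w_A\one_{A_j}|_2.\]
Counting the slabs that meet $A$ and $D_n$ gives $\sum_j|w_A\one_{A_j}|_2\le c\{m_1(A)/\ell\}^{1/2}$. Furthermore, $m_1(A)/\ell\le cn^{h+\tau}|A|/n^d$ and $\sum_A\Pi_A^2\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:grid2}, the last display is at most
\[n^{\vartheta-R+2a\tau+h/2+(d+1)\tau+o(1)}.\]
Since $h<2R$, all three bounds tend to zero if first $\tau$ and then $\vartheta$ is chosen small. Integration over $t\in(0,1)$ completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:boundary}(a)]
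\emph{Size.} Fix $\beta_0$ and $\eta$. By Lemmas \ref{le:ros} and \ref{le:bootcov}, with probability tending to one,
\begin{equation}\label{eq:close}
\big|\,\|W_B\|/\hat\sigma-\|\bar S(B)\|/\sigma\,\big|\le1
\end{equation}
for all blocks used by the test. Proposition \ref{prop:tail}(b) with a large fixed $x$, and a union bound, show that the probability of exceeding the threshold $\log n$ tends to zero.

Write $\Psi_m$ for $\Psi_B$ when $B$ has shape $m$, and choose $x_m\ge0$ with $\Psi_m(x_m)=3t_m$. By Proposition \ref{prop:tail}(b), $x_m\le K\sqrt{\log L}$ for a constant $K$. Part (a) of the proposition and the definition of $t_m$ give
\[\Pr(\|\bar S(B)\|>\sigma x_m)\le n^{\eta/2}(9t_m^2+3L^{-a}t_m)\le12n^{-\eta/2}|B|/n^d.\]
By Lemma \ref{le:union} and \eqref{eq:close}, $\|W_B\|/\hat\sigma\le x_{m(B)}+2$ for all $B$, with probability tending to one.

It remains to show that $\hat x_m\ge x_m-1$ for all $m$. The variables $\exp\{-(x_m-\|\bar S(B)\|/\sigma)_+^2/2\}$, indexed by the tiles, lie in $[0,1]$ and have mean $3t_m$. The restriction on $\eta$ ensures that $N_mt_m\ge n^\theta$ for large $n$. By Lemma \ref{le:ros}, the probability that their average is at most $t_m$ is $O((N_mt_m)^{-p/2})$ for every $p$, which is negligible. Together with \eqref{eq:close}, this gives $\hat\Psi_m(x_m-1)>t_m$ for all $m$, with probability tending to one. Hence the size tends to zero.

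\emph{Power.} Since $b_{a,a'}=b_{a,\infty}$ for large finite $a'$, we may assume $a'<\infty$. Take $b_{a,a'}(\beta)<x'<x$. By \eqref{eq:b},
\[J'=\min_{k\ge0}\Big\{kR'+\frac{x'^2}{2(k+2)}\Big\}>\max\{h-R,h/2\}.\]
Choose $\beta_0$ so small that the shape $m$ of $C$ is scanned. Choose an admissible $\eta$ smaller than the gap in the last display. Then $t_m=n^{-\max\{h-R,h/2\}-\eta+o(1)}$. Let $s=\|\delta\|\sqrt{|C|}/\sigma$.

Suppose first that $s\le\log^2n$. With probability tending to one, \eqref{eq:close} still holds for all tiles of shape $m$ disjoint from $C$. At most $2^d$ tiles meet $C$, and $2^d/N_m=o(t_m)$. Proposition \ref{prop:tail}(b) for $\cP_{a'}$ gives
\[\Psi_m(x'\sqrt{\log n})\le n^{-J'+o(1)}=o(t_m).\]
By Markov's inequality, $\hat x_m\le x'\sqrt{\log n}+1$ with probability tending to one. Since $\|W_C\|/\hat\sigma\ge x\sqrt{\log n}-O_P(1)$, the test rejects.

If $s>\log^2n$, Lemma \ref{le:bootcov} gives, with probability tending to one,
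\[\frac{\|W_C\|}{\hat\sigma}\ge\frac{s/2}{2+s(q/n)^{d/2}}>\log n.\]

Finally, the rejection region \eqref{eq:test} grows when $\beta_0$ and $\eta$ decrease. By a diagonal argument, they can tend to zero so slowly that the size still tends to zero. The resulting tests have the required power for all $a',\beta,x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boundary}(b)]
Let $B$ have sides $\lceil n^{\beta_j}\rceil$. Put $\epsilon=L^{-a}/\log L$ and $\epsilon'=L^{-a'}/\log L$. For $K\ge0$ and $\gamma\in(0,1)$ chosen below, let
\[f_0=\sum_{k=0}^Kp_k\varphi_{1+\gamma k},\qquad p_k\propto\epsilon'^{\,k},\quad\sum_kp_k=1.\]
If $a'=\infty$, we will have $K=0$, so that the field is i.i.d. By Lemma \ref{le:box}, $\xi^{f_0}\in\cP_{a'}$ for large $n$, and its $\sigma$ tends to one. Write $\E_{f_0}$ for expectation under this field.

Set $x_n=\sigma x\sqrt{\log n}$ and $A=(\log n)^{1/4}$. Let $g$ be the density of $Y\pm x_n$, where the sign is fair and $Y$ has density $f_0$ conditioned on $[-A,A]$. For large $n$, $g\le1$, and $g$ vanishes outside $[-x_n-A,x_n+A]$.

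Let $D'=\{u:u+B\subset D_n\}$, $N=|\cT\cap D'|$ and $\nu=\E N$. Then $\nu$ is of order $n^h$. Each event $\{u\in\cT\}$ is independent of all but $O(|B|)$ of the others, and two distinct such events have joint probability at most $\pi^2$. Hence $\var N\le c\nu$. Define
\[\mathcal L=\frac1\nu\sum_{u\in\cT\cap D'}\frac{g(Y_u)}{f_0(Y_u)}.\]

Average the power over $C=u+B$ with $u\in D'$, and over $\delta=\pm x_n|B|^{-1/2}$. For a given $u$, conditioning on $u\in\cT$ amounts to making $u$ a seed and deleting its neighboring seeds. This alters $\cT$ in an expected number $O(1)$ of sites, and alters the field only if one of them is active. So the conditioning changes the law of the field by $o(1)$ in total variation. Given $\cT\ni u$, the signal only shifts $Y_u$ by $\pm x_n$. It follows that
\begin{equation}\label{eq:palm}
\mathrm{power}_{a',\beta,x}(\phi_n)\le\E_{f_0}[\phi_n\mathcal L]+o(1).
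\end{equation}

\emph{Case 1: $a'=a$ or $h\le2R$.} Choose $K$ and $\gamma$ with $x^2<2(1+\gamma K)(h-KR')$, taking $K=0$ if $h\le2R$. We have $\E_{f_0}\mathcal L=1$ and
\begin{equation}\label{eq:second}
\var\mathcal L\le\frac c\nu+\frac1{\nu f_0(x_n+A)}\le\frac c\nu+n^{-h+KR'+x^2/(2+2\gamma K)+o(1)}\to0.
\end{equation}
The right side of \eqref{eq:palm} is therefore at most $\mathrm{size}_a(\phi_n)+o(1)$.

\emph{Case 2: $h>2R$.} By \eqref{eq:b}, we can choose $K$ and $\gamma$ with
\[x^2<2\{1+\gamma(K+1)\}(h-R-KR').\]
Comparing exponents on the support of $g$ shows that, for large $n$,
\[g/\nu\le\epsilon(1-1/\nu)p_K\varphi_{1+\gamma(K+1)}.\]
Since $\epsilon'\le\epsilon$, the density $f_1=(1-1/\nu)f_0+g/\nu$ satisfies \eqref{eq:sandwich} with the weights $(1-1/\nu)p_k$. Thus $\xi^{f_1}\in\cP_a$.

Let $N'$ be the number of boxes that meet $D_n$. As for $N$, we have $N'/\nu\to1$ in probability. Given $\cT$, the likelihood ratio of $f_1$ against $f_0$ on these boxes is
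\[\prod_u\Big(1-\frac1\nu+\frac{g(Y_u)}{\nu f_0(Y_u)}\Big)\ge(1-1/\nu)^{N'}\mathcal L.\]
Now $(1-1/\nu)^{N'}\to e^{-1}$ in $L^2$, and $\E_{f_0}[\mathcal L\mid\cT]=N/\nu$ is bounded in $L^2$. Hence
\[\mathrm{size}_a(\phi_n)\ge\E_{f_1}\phi_n\ge e^{-1}\E_{f_0}[\phi_n\mathcal L]-o(1).\]
Together with \eqref{eq:palm}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Let $M^G=\max_B\{\|G_B\|-\sigma\,\mathrm{pen}(B)\}$. The determinant bound in \eqref{eq:det} shows that the norm of a $\mathcal N(0,\Sigma)$ vector exceeds $\sigma y$ with probability at most $c\exp\{-y^2/(2+4\tau)\}$, for any fixed $\tau>0$. Apply Lemma \ref{le:union} to the i.i.d.\ Gaussian field; the centering in $w_B$ contributes $O_P(1)$. We obtain
\begin{equation}\label{eq:MG}
\Pr(M^G>\eta\sqrt{\log n})\to0\qquad\text{for every }\eta>0.
\end{equation}

The event $\{M^G\le t\}$ equals $\{G\in K_y\}$ with $y_B=r_B|r_B|$ and $r_B=t+\sigma\,\mathrm{pen}(B)$. Only $|t|\le\log n$ matters, so Lemma \ref{le:gauss}(a) gives
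\begin{equation}\label{eq:anti}
\sup_t\Pr(|M^G-t|\le n^{-\theta})\to0\qquad\text{for every }\theta>0.
\end{equation}
Under the hypothesis $|\hat\sigma-\sigma|\prec n^{-\theta}$. Hence Lemma \ref{le:gauss}(b) and \eqref{eq:anti} imply
\begin{equation}\label{eq:Mstar}
\sup_t|{\Pr}^\star(M_n^\star\le t)-\Pr(M^G\le t)|\to0\quad\text{in probability}.
\end{equation}
No relation between $h$ and $R$ has been used so far.

(a) If $h<2R$, Lemma \ref{le:gauss}(c) and \eqref{eq:anti} give $\sup_t|\Pr(M_n\le t)-\Pr(M^G\le t)|\to0$. Fix a small $\epsilon>0$. By \eqref{eq:Mstar}, with probability tending to one, $c_n^\star$ lies between the quantiles of $M^G$ of orders $1-\alpha\pm\epsilon$. By \eqref{eq:anti}, the rejection probability is then within $\epsilon+o(1)$ of $\alpha$.

(b) Put $s=\|\delta\|\sqrt{|C|}$. The change adds to $W_B^\star$ the vector $\delta$ times a centered normal variable, whose variance is at most $q^d$ by \eqref{eq:window}. We have $q^d/|C|\le n^{-\theta}$, and Lemma \ref{le:bootcov} controls the change in $\hat\sigma$. Thus \eqref{eq:MG} and \eqref{eq:Mstar} give, with probability tending to one,
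\[c_n^\star\le\tfrac12\sigma\eta\sqrt{\log n}+sn^{-\theta}.\]
On the other hand, the block $B=C$ gives
\[M_n\ge s(1-|C|/n^d)-\sigma\,\mathrm{pen}(C)-sn^{-\theta}-O_P(1).\]
For large $n$ the difference of these bounds increases with $s$. At the smallest permitted $s$ it is $\frac12\sigma\eta\sqrt{\log n}-O_P(1)$, which proves (b).

(c) Since $h>2R$, we can choose $\gamma<1$ and $x>0$ with
\[2h<x^2<2(1+\gamma)(h-R).\]
Let $n_1<n_2<\cdots$ increase rapidly. Let $B_l$ have sides $\lceil n_l^{\beta_j}\rceil$ and longest side $L_l$, and put $\epsilon_l=L_l^{-a}/\log L_l$. The field built from $B_l$ and the density $(\varphi_1+\epsilon_l\varphi_{1+\gamma})/(1+\epsilon_l)$ has the law of $\Gamma+\Xi^{(l)}$. Here $\Xi^{(l)}$ is independent of $\Gamma$, equals $Z_u|B_l|^{-1/2}$ on each active box, with independent $Z_u\sim\mathcal N(0,\gamma)$, and vanishes elsewhere. Take the fields $\Xi^{(l)}$ independent and define
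\[\xi=\Gamma+\sum_{l\ge1}\Xi^{(l)}.\]
We have $\|\Xi_0^{(l)}\|_p\le(p/|B_l|)^{1/2}$, and every normalized block sum of $\Xi^{(l)}$ has variance at most $\epsilon_l$. For a sufficiently sparse sequence, therefore, $\|\xi_0\|_p\le2\sqrt p$ and $1\le\sigma^2<x^2/(2h)$.

To bound the mixing coefficients, put $v=(1+\gamma)/2$ and $v_l=(1-v)2^{-l}$. By rescaling and Lemma \ref{le:box}(a), the field $\sqrt v\,\Gamma+\Xi^{(l)}$ has $\rho^*(1)\le c\epsilon_l$. By Lemma \ref{le:box}(b), we can choose $n_l$, $l\ge2$, so large that $\sqrt{v_l}\,\Gamma+\Xi^{(l)}$ has $\rho^*(1)\le\epsilon_{l-1}$.

Given $r$, let $l$ be the first index with $r<4L_l$. Split $\Gamma$ into independent white noises. Attach variance $v$ to $\Xi^{(l)}$ and variance $v_{l'}$ to each $\Xi^{(l')}$ with $l'>l$. The remaining white noise and the components with $l'<l$ have $\rho^*(r)=0$. By the Cs\'aki--Fischer theorem, $\xi$ satisfies $\rho^*(r)\le c\epsilon_l\le r^{-a}$, provided that $n_1$ is large. Thus $\xi\in\cP_a$.

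Now let $n=n_l$. By \eqref{eq:second} with $K=1$ and $a'=a$, we have $\Pr(\mathcal L>0)\to1$. So, with probability tending to one, $\Gamma+\Xi^{(l)}$ has a normalized sum of modulus at least $(x-o(1))\sqrt{\log n}$ on some translate of $B_l$ in $D_n$. The first such translate is independent of the other components, which therefore add only $O_P(1)$. So does the centering. Hence
\[M_n\ge\big(x-\sigma\sqrt{2h}-o_P(1)\big)\sqrt{\log n},\]
and $x>\sigma\sqrt{2h}$. By \eqref{eq:MG} and \eqref{eq:Mstar}, $\Pr(c_n^\star\le\eta\sqrt{\log n})\to1$ for every $\eta>0$. The rejection probability thus tends to one along $(n_l)$.
\end{proof}

\end{document}
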